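# Optimal Laplace-preconditioned iterations for elliptic problems with rough coefficients: sharp rates in $L^r$ and a doubly exponential barrier in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns the equation $-\operatorname{div}(A\nabla u)=f$ in a cube of dimension $d\ge3$, where $f$ is bounded and $A$ is a measurable symmetric matrix with $I\le A\le\kappa I$. We consider all Krylov iterations preconditioned by the Laplacian and ask how many steps the best of them needs, asymptotically and in the worst case, to reduce the error by a fixed factor. In the energy norm $O(\sqrt\kappa)$ steps suffice. We show that in $L^r$, for $2^*=\frac{2d}{d-2}<r<\infty$ and large $\kappa$, the exact order is $\kappa^{\alpha}$ with $\alpha=\pi/(4\arccos(1-2^*/r))$. In the maximum norm the number lies between $\exp\exp(c\kappa^{(d-1)/(2d)})$ and $\exp\exp(C\kappa^{1/2})$. The lower bounds use anisotropic coefficients that are smooth outside finitely many points. The main step is the construction of a real coefficient of contrast $\kappa$ for which adding $i\tau I$, with some $0<\tau\le\exp(-c\kappa^{(d-1)/(2d)})$, destroys the local boundedness of solutions.

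## 1. Introduction

Elliptic equations with rapidly varying coefficients are often solved by iterations in which the complicated operator is only applied, while a simple operator is inverted. We discuss this approach for the model problem

$$-\operatorname{div}(A\nabla u)=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $d\ge3$, $f\in L^\infty(\Omega)$, and $A$ is a real symmetric measurable matrix such that

$$I\le A(x)\le\kappa I,\qquad \kappa>1. \tag{1.2}$$

Put $u_0=(-\Delta)^{-1}f$ and $T=\Delta^{-1}\operatorname{div}(A\nabla\,\cdot\,)$, with Dirichlet conditions. Then $Tu=u_0$. The operator $T$ is self-adjoint in $H_0^1(\Omega)$, and its spectrum lies in $[1,\kappa]$.

Khoromskij and Repin [14, 15] study the iteration generated by a simplified matrix $A_0$. When $A_0$ is a constant multiple of $I$, as in the numerical tests of [14], it takes the form $u_{k+1}=u_k-\rho(Tu_k-u_0)$. They estimate its contraction factor in the energy norm, independently of the structure of $A$. This iteration, steepest descent, conjugate gradients and the Chebyshev method all produce elements of the spaces

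$$\mathcal K_k=\operatorname{span}\{u_0,Tu_0,\dots,T^{k-1}u_0\}.$$

The solution $u$ and all the iterates are continuous. However, energy estimates control the error in $L^r$ only for $r\le 2^*=2d/(d-2)$. This leads to three questions: (a) does some choice of iterates converge geometrically in stronger norms for every $A$; (b) how does the best rate in $L^r$ depend on $\kappa$; (c) what happens in the maximum norm?

To state the answers, set

$$e_k=\min_{v\in\mathcal K_k}\|u-v\|_r,\qquad q_r(A,f)=\limsup_{k\to\infty}e_k^{1/k},\qquad \mathcal N_r(\kappa)=\sup_{A,f}\frac1{\log(1/q_r(A,f))}.$$

Thus $\mathcal N_r(\kappa)$ is the worst-case asymptotic number of steps per reduction of the error by the factor $e$, when the iterates are chosen in the best possible way. For $r\le2^*$, Chebyshev polynomials give $\mathcal N_r(\kappa)\le\sqrt\kappa/2$. For $2^*<r<\infty$ define

$$\theta_r=\arccos\Big(1-\frac{2^*}{r}\Big),\qquad \alpha_r=\frac{\pi}{4\theta_r}.$$

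We prove that, for all sufficiently large $\kappa$,

$$c\,\kappa^{\alpha_r}\le\mathcal N_r(\kappa)\le\tfrac12\kappa^{\alpha_r}, \tag{1.3}$$

$$\exp\exp\big(c\,\kappa^{\frac{d-1}{2d}}\big)\le\mathcal N_\infty(\kappa)\le\exp\exp\big(C\kappa^{\frac12}\big). \tag{1.4}$$

The constants depend only on $d$ and $r$. For example, if $d=3$, the order is $\kappa^{3/4}$ in $L^{12}$, and at least $\exp\exp(c\kappa^{1/3})$ in $L^\infty$. The upper bounds come from iterations whose parameters do not depend on $A$ or $f$. The lower bounds also apply to adaptive methods.

The spectrum of $T$ in the energy space was studied in [18, 12], and the use of potential theory for polynomial iterations is classical (see [8]). In stronger norms one has to consider the complex coefficients $A-\lambda I$. Equations with complex coefficients can have unbounded solutions [16, 10]. Boundedness persists under small complex perturbations of a real matrix [1], and explicit results for perturbations of the Laplacian are given in [2]. Higher integrability follows from the dissipativity condition of Cialdea and Maz'ya [6] and its strict form, $p$-ellipticity [5, 7, 9]. Our upper bounds (Section 2) combine these known ideas with polynomial approximation. The main contribution is the lower bounds. We know of no earlier lower bounds of this kind.

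The lower bounds are obtained as follows. In Section 3 we show that solutions of infinite energy, similar to those of Serrin [20], give $T$ left eigenvectors with non-real eigenvalues. These eigenvectors are bounded functionals on $L^r$, so the residual polynomial must be small at the eigenvalues. In Section 4, layered coefficients produce eigenvalues along the sides of a wedge, which gives (1.3).

For (1.4), eigenvalues are needed exponentially close to the real axis. In Section 5 we build a real coefficient whose diffusion, as it moves away from a point, executes a small program. The program repeatedly tosses a coin whose bias depends on $\lambda$, and detects an exponentially small change in that bias. Subharmonicity of the spectral radius turns this sensitivity into a complex instability. The amplification scheme goes back to Moore and Shannon [17] and Valiant [21], and its use with little memory is known from the coin problem for branching programs [4]. The construction also involves real equations with exponentially small Hölder exponents; no priority is claimed for that effect.

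Throughout, $D=d-2$.

## 2. Polynomial iteration methods

### 2.1. Convergence

For a compact set $E\subset\mathbb C$ of positive capacity, let $g_E$ be the Green function of its exterior with pole at infinity, extended by zero. We use two results of Bernstein and Walsh [19, Sections 5.5 and 6.3]. First, every polynomial $R$ of degree at most $k$ satisfies

$$|R(0)|\le e^{kg_E(0)}\max_E|R|. \tag{2.1}$$

Second, if $E$ is a closed Jordan domain, $0\notin E$ and $q>e^{-g_E(0)}$, there are polynomials $P_k$ of degree less than $k$ with $\max_E|1/\lambda-P_k|=O(q^k)$.

For $\lambda\notin[1,\kappa]$, the function $w_\lambda=(T-\lambda)^{-1}u_0\in H^1_0(\Omega)$ solves

$$-\operatorname{div}((A-\lambda I)\nabla w_\lambda)=f. \tag{2.2}$$

If $\partial E$ is rectifiable and encloses $[1,\kappa]$, then

$$u-P_k(T)u_0=-\frac1{2\pi i}\oint_{\partial E}\Big(\frac1\lambda-P_k(\lambda)\Big)w_\lambda\,d\lambda .$$

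Taking real parts of the coefficients of $P_k$ does not increase the error. We obtain the following criterion.

**Lemma 2.1.** *Let $E$ be a closed Jordan domain with rectifiable boundary, $[1,\kappa]\subset\operatorname{int}E$ and $0\notin E$. If $\|w_\lambda\|_r$ is bounded on $\partial E$, then $q_r(A,f)\le e^{-g_E(0)}$.*

### 2.2. Estimate of the convergence factor in $L^r$

Let $2^*<r<\infty$ and $p=2r/2^*$, so that $\tan\theta_r=2\sqrt{p-1}/(p-2)$. Suppose that the segment $[1,\kappa]$ is seen from $\lambda$ at an angle

$$2\theta:=\Big|\arg\frac{\kappa-\lambda}{1-\lambda}\Big|<2\theta_r. \tag{2.3}$$

After multiplication by a unimodular constant, $A-\lambda I$ becomes $M+iM'$, where $M$ and $M'$ are real symmetric, $M\ge c(\lambda)I$ and $\pm M'\le M\tan\theta$.

We repeat the standard dissipativity computation [6, 7, 9]. Write $w=w_\lambda$, $m=\min(|w|,n)$ and $\overline{\operatorname{sgn}w}\,\nabla w=X+iY$. Test (2.2) with $m^{p-2}\bar w$. Where $|w|<n$, the real part of the integrand is

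$$m^{p-2}\big[(p-1)MX\cdot X+MY\cdot Y-(p-2)M'X\cdot Y\big].$$

The bracket is positive definite by (2.3). Where $|w|\ge n$, it is replaced by $MX\cdot X+MY\cdot Y$. Hence $v=m^{p/2-1}|w|$ satisfies

$$c\|v\|_{2^*}^2\le\|f\|_\infty\int_\Omega m^{p-2}|w|\le\|f\|_\infty\|v\|_{2^*}^{2-2/p}.$$

Letting $n\to\infty$ gives $\|w_\lambda\|_r\le C\|f\|_\infty$, locally uniformly in the region (2.3).

The complement of this region is a lens $E$ with vertices $1$ and $\kappa$. The function $\zeta=\big(\frac{\kappa-\lambda}{1-\lambda}\big)^{\alpha_r}$ maps the exterior of $E$ onto the right half-plane and sends $\infty$ to $1$. Therefore $g_E=\log\big|\frac{\zeta+1}{\zeta-1}\big|$. We apply Lemma 2.1 to the sets $\{g_E\le\eta\}$ and let $\eta\to0$.

**Theorem 2.2.** *Let $2^*<r<\infty$. For all $A$ satisfying (1.2) and all bounded $f$,*

$$q_r(A,f)\le\frac{\kappa^{\alpha_r}-1}{\kappa^{\alpha_r}+1}.$$

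*In particular, $\mathcal N_r(\kappa)\le\kappa^{\alpha_r}/2$.*

### 2.3. Estimate of the convergence factor in the maximum norm

For symmetric matrices satisfying (1.2), the Harnack constant for a ball and its double is at most $e^{C\sqrt\kappa}$ [3]. Combine the resulting decay of oscillation with the local boundedness, Poincaré and Caccioppoli inequalities, whose constants are polynomial in $\kappa$. For solutions of the homogeneous equation in a ball $B_{s'}$ this gives

$$\|\nabla w\|_{L^2(B_s)}\le C\kappa^C(s/s')^{D/2+2\beta}\|\nabla w\|_{L^2(B_{s'})},\qquad s\le s',\quad \beta=e^{-C\sqrt\kappa}. \tag{2.4}$$

Odd reflection transfers the Dirichlet problem to the torus $\mathbb R^d/(2\mathbb Z)^d$. There we set

$$\|F\|_*=\sup_{x,\ s\le1}s^{-D/2-\beta}\|F\|_{L^2(B_s(x))}.$$

Let $\operatorname{div}(A\nabla w)=\operatorname{div}F$. Split $F$ into its restrictions to $B_s(x)$, to the dyadic annuli around this ball, and to the rest of the torus. By the energy estimate and (2.4), the $j$-th piece contributes at most $C\kappa^C2^{-j\beta}s^{D/2+\beta}\|F\|_*$ to $\|\nabla w\|_{L^2(B_s(x))}$. Thus

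$$\|\nabla w\|_*\le C\kappa^C\beta^{-1}\|F\|_*.$$

The space $\mathcal X=\{w\in H^1_0(\Omega):\|\nabla w\|_*<\infty\}$ contains $u_0$ and embeds in $L^\infty$ by Morrey's theorem. Applying the last estimate to the matrices $I$ and $(A+tI)/(1+t)$, we find a number $M=e^{C\sqrt\kappa}\ge\kappa$ such that

$$\|T\|_{\mathcal X}\le M,\qquad\|(T+t)^{-1}\|_{\mathcal X}\le M\quad(t\ge0).$$

By Neumann series, $w_\lambda$ is bounded in $\mathcal X$ on the boundary of

$$E=\{\lambda:\ |\lambda|\le2M,\ \operatorname{dist}(\lambda,(-\infty,0])\ge1/(2M)\}.$$

We have $g_E(-4M)\ge\log2$. A Harnack chain of $O(M^2)$ discs along the negative axis gives $g_E(0)\ge e^{-CM^2}$. Lemma 2.1 now yields the following result.

**Theorem 2.3.** *There is $C=C(d)$ such that $\mathcal N_\infty(\kappa)\le\exp\exp(C\sqrt\kappa)$.*

## 3. Lower bounds of the error

### 3.1. Self-similar coefficients

A *model* is a real symmetric matrix field $\widehat A$, smooth in $\mathbb R^d\setminus\{0\}$, which satisfies (1.2) and $\widehat A(e^\ell x)=\widehat A(x)$ for some $\ell>0$. Let $\lambda\notin\mathbb R$. We call $\gamma\in\mathbb C$ an *exponent* of $\widehat A-\lambda I$ if the equation

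$$\operatorname{div}((\widehat A-\lambda I)\nabla\Psi)=0\quad\text{in }\mathbb R^d\setminus\{0\} \tag{3.1}$$

has a nonzero solution $\Psi=|x|^\gamma\Phi$ with $\Phi(e^\ell x)=\Phi(x)$.

Let $\mathcal H$ be the space of locally $H^1$ functions with this invariance. It is the $H^1$ space of a compact manifold.

**Lemma 3.1.** *Let $\gamma_0$ be an exponent of $\widehat A-\lambda_0I$. Then so is $-D-\gamma_0$. Moreover, there are an integer $m\ge1$ and functions $\gamma(s)$, $\Phi_s\in\mathcal H$, holomorphic near $s=0$, with $\gamma(0)=\gamma_0$ and $\Phi_s\not\equiv0$ as a function of $s$, such that $\Psi_s=|x|^{\gamma(s)}\Phi_s$ solves (3.1) for $\lambda=\lambda_0+s^m$.*

*Proof.* Define $\mathcal B(\gamma,\lambda):\mathcal H\to\mathcal H^*$ by the bilinear form

$$\int_{1<|x|<e^\ell}(\widehat A-\lambda I)\nabla(|x|^\gamma\Phi)\cdot\nabla(|x|^{-D-\gamma}\Phi')\,dx.$$

The integrand times $dx$ is invariant under $x\mapsto e^\ell x$. A partition of unity therefore shows that the kernel of $\mathcal B$ describes exactly the solutions in question.

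We have $\operatorname{Im}\big((\widehat A-\lambda I)\xi\cdot\bar\xi\big)=-|\xi|^2\operatorname{Im}\lambda$. Hence $\mathcal B$ is Fredholm of index zero. Its transpose is $\mathcal B(-D-\gamma,\lambda)$, which proves the first claim.

For $\gamma=-D/2$, the choice $\Phi'=\bar\Phi$ shows that the kernel is trivial. By the analytic Fredholm theorem, the exponents are isolated. Near $(\gamma_0,\lambda_0)$, the Lyapunov–Schmidt reduction replaces $\mathcal B$ by a holomorphic square matrix. For $\lambda=\lambda_0$ its determinant has an isolated zero at $\gamma_0$. The Weierstrass and Puiseux theorems give a holomorphic root $\gamma(s)$ for $\lambda=\lambda_0+s^m$. Along this curve, the minors of maximal rank provide a holomorphic null vector that is not identically zero. $\square$

For $2^*<r\le\infty$, let $\mathcal S_r(\kappa)$ be the set of non-real $\lambda$ such that, for some model, $\widehat A-\lambda I$ has an exponent with

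$$-D+\frac dr<\operatorname{Re}\gamma<-\frac D2. \tag{3.2}$$

This set is invariant under complex conjugation.

### 3.2. Non-real eigenvalues of the iteration operator

The error of any element of $\mathcal K_k$ has the form $R(T)u$, where $\deg R\le k$ and $R(0)=1$.

**Theorem 3.2.** *Let $2^*<r\le\infty$, and let $E\subset\mathcal S_r(\kappa)$ be a compact set of positive capacity. There are a matrix $A$ satisfying (1.2) and smooth outside finitely many points, a real $f\in C_c^\infty(\Omega)$, and $c>0$, such that*

$$\|R(T)u\|_r\ge c\max_E|R|\quad\text{for all polynomials }R. \tag{3.3}$$

*Consequently $e_k\ge ce^{-kg_E(0)}$ for all $k$, and $\mathcal N_r(\kappa)\ge1/g_E(0)$.*

*Proof. The coefficient.* For each point of $E$ take a family from Lemma 3.1. Restrict it to a closed disc on which $\lambda$ is non-real and (3.2) holds. By compactness, there are finitely many such families, with models $\widehat A_j$ and $\lambda=\lambda_j+s^{m_j}$, $|s|\le s_j$, such that the discs $|\lambda-\lambda_j|<(s_j/2)^{m_j}$ cover $E$.

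Choose distinct points $x_j\in\Omega$ and smooth cutoffs $0\le\chi_j\le1$ with disjoint compact supports in $\Omega$, equal to one near $x_j$. Put

$$A=I+\sum_j\chi_j\big(\widehat A_j(\cdot-x_j)-I\big).$$

*Singular solutions in $\Omega$.* Fix $j$ and $s$. Let $\chi$ be a cutoff equal to one near $x_j$ and supported where $\chi_j=1$. Outside $x_j$, the function

$$G=\operatorname{div}\big((A-\lambda I)\nabla(\chi\Psi_s(\cdot-x_j))\big)$$

is smooth and supported in $\operatorname{supp}\nabla\chi$. Let $w\in H^1_0(\Omega)$ solve $-\operatorname{div}((A-\lambda I)\nabla w)=G$, and set

$$\psi_s=\chi\Psi_s(\cdot-x_j)+w .$$

We have $|\nabla^n\Psi_s|\le C|x|^{\operatorname{Re}\gamma-n}$ for $n\le2$. Since $\operatorname{Re}\gamma>-D$, it follows that $\psi_s\in W_0^{1,p'}$ for some $p\in(2,d)$, where primes denote conjugate exponents. Points have zero $p$-capacity. Hence they are removable for the divergence of an $L^{p'}$ field, and

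$$\int_\Omega(A-\lambda I)\nabla v\cdot\nabla\psi_s=0\qquad\forall v\in W_0^{1,p}(\Omega). \tag{3.4}$$

Next, $\Delta\psi_s$ is bounded in $L^{r'}$, uniformly in $s$. For the first term of $\psi_s$ this is the left inequality in (3.2). The term $w$ is smooth away from the points $x_i$ and harmonic near $\partial\Omega$. On a dyadic annulus of radius $t$ around any $x_i$, the interior $H^2$ estimate and Hölder's inequality give

$$\|\nabla^2w\|_{r'}\le Ct^{D/2-d/r}\|\nabla w\|_{L^2(\Omega)}.$$

These bounds are summable because $r>2^*$.

*The left eigenvector.* Define $\mathsf l(v)=\int\nabla v\cdot\nabla\psi_s$ on $W^{1,p}_0$. Truncation and mollification show that $\mathsf l(v)=-\int v\,\Delta\psi_s$ whenever $v$ also belongs to $L^r$. Thus $|\mathsf l(v)|\le C\|v\|_r$.

The operator $T$ is bounded on $W_0^{1,p}$, by reflection and the $L^p$ boundedness of the periodic Riesz transforms. Also $u\in W^{1,p}_0$. Indeed, $u$ is bounded, so $|\nabla u|\le C/|x-x_i|$ near $x_i$, and $u$ is smooth elsewhere when $f\in C_c^\infty(\Omega)$. By (3.4), $\mathsf l(Tv)=\lambda\,\mathsf l(v)$. Therefore

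$$\lambda\,\mathsf l(R(T)u)=R(\lambda)F_j(s),\qquad F_j(s):=\mathsf l(u_0)=\int_\Omega f\psi_s. \tag{3.5}$$

*The right-hand side.* The functions $F_j$ are holomorphic. If $\Phi_s\ne0$, the right inequality in (3.2) shows that $\Psi_s\notin L^{2^*}$ near the origin. Since $w\in L^{2^*}$, we then have $\psi_s\ne0$.

A real vector space is not a finite union of proper subspaces. We can therefore choose a real $f\in C_c^\infty(\Omega)$ such that no $F_j$ vanishes identically. For each $j$ take a circle $|s|=s_j'\in(s_j/2,s_j)$ free of zeros of $F_j$. By (3.5),

$$|R(\lambda)|\le C\|R(T)u\|_r\qquad\text{for }|\lambda-\lambda_j|=(s_j')^{m_j}.$$

The maximum principle gives (3.3). The remaining claims follow from (2.1). $\square$

A dilate of a model is a model with the same exponents. Hence the proof also applies to the periodic coefficient $A(x/\epsilon)$ with $1/\epsilon\in\mathbb N$. The function $f$ and the constant $c$ then depend on $\epsilon$.

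### 3.3. Discrete setting

Let $V_h\subset H^1_0(\Omega)$ be Galerkin spaces whose orthogonal projections tend strongly to the identity. Denote by $T_h$, $u_h$, $e_{k,h}$ the discrete counterparts of $T$, $u$, $e_k$. For the data of Theorem 3.2,

$$\liminf_{h\to0}e_{k,h}\ge ce^{-kg_E(0)}\qquad\text{for every }k. \tag{3.6}$$

To see this, divide the optimal residual polynomials by their maxima on $E$ and pass to a subsequence converging to a polynomial $R$. The corresponding normalized errors converge to $R(T)u$ in $H^1_0$. Fatou's lemma, (3.3) and (2.1) give (3.6). Thus our lower bounds also restrict all estimates that are uniform in the mesh size.

## 4. Layered coefficients: the lower bound in $L^r$

Put $t=\log|x|$ and

$$\mathbf e=\frac x{|x|},\qquad J=\frac{(-x_2,x_1,0,\dots,0)}{|x|},\qquad Y=\frac{x_1+ix_2}{|x|}.$$

Then $|x|J\cdot\nabla Y=iY$ and $|x|^2\Delta Y=-(d-1)Y$.

Let $B=v\otimes v$, where $v=v_1(t)\mathbf e+v_2(t)J$ with real periodic functions $v_1,v_2$. Seek a solution of $\operatorname{div}((B+\sigma I)\nabla\Psi)=0$ in the form $\Psi=y(t)Y$. In terms of the radial flux $z=(\sigma+v_1^2)y'+iv_1v_2y$, the equation reads

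$$z'+Dz-(d-1)\sigma y+iv_2(v_1y'+iv_2y)=0.$$

Equivalently,

$$\begin{pmatrix}y\\ z\end{pmatrix}'=\begin{pmatrix}-ia_2&a_1\\ a_3&-D-ia_2\end{pmatrix}\begin{pmatrix}y\\ z\end{pmatrix}, \tag{4.1}$$

where

$$a_1=\frac1{\sigma+v_1^2},\qquad a_2=\frac{v_1v_2}{\sigma+v_1^2},\qquad a_3=(d-1)\sigma+\frac{\sigma v_2^2}{\sigma+v_1^2}.$$

Fix $\theta_1\in(\theta_r,\pi/2)$ and let $\sigma=e^{2i\theta}$ with $\theta\in[\theta_r,\theta_1]$. On a small fraction $\delta$ of the period take $(v_1,v_2)=(1,-D\sin\theta/\delta)$. On the rest take $(v_1,v_2)=(1/\delta,0)$. Then $|B|\le d^2/\delta^2$, and the mean values satisfy

$$-i\langle a_2\rangle=\tfrac D2\sin\theta\,(\tan\theta+i),\qquad \langle a_1\rangle\langle a_3\rangle=\tfrac{D^2}4\tan^2\theta+O(\delta).$$

The mean of the matrix in (4.1) has the eigenvalue

$$\gamma=-i\langle a_2\rangle-\tfrac D2-\sqrt{\tfrac{D^2}4+\langle a_1\rangle\langle a_3\rangle},\qquad \operatorname{Re}\gamma=-\tfrac D2(1+\cos\theta)+O(\delta). \tag{4.2}$$

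Smooth the jumps of $(v_1,v_2)$ by convex interpolation, which changes the means arbitrarily little. Then let the period $\ell$ tend to zero. The monodromy matrix of (4.1) equals $I$ plus $\ell$ times the mean matrix, up to $O(\ell^2)$. Thus there is a smooth $B$ with an exponent arbitrarily close to (4.2).

Since $-D+d/r=-\frac D2(1+\cos\theta_r)$, condition (3.2) holds when $\delta$ is small and $\theta\ge\theta_r+C\delta$. The matrix $I+sB$ is a model for $0<s\le(\kappa-1)\delta^2/d^2$. This proves the following lemma.

**Lemma 4.1.** *There are $c_1,C_1>0$, depending only on $d$, $r$ and $\theta_1$, such that for $\kappa\ge2$*

$$1-se^{\pm2i\theta}\in\mathcal S_r(\kappa)\quad\text{whenever}\quad 0<s\le c_1\kappa,\quad \theta_r+C_1\sqrt{s/\kappa}\le\theta\le\theta_1 .$$

Put $\theta(s)=\theta_r+C_1\sqrt{\max(s,1)/\kappa}$. Decrease $c_1$ and take $\kappa$ large, so that $\theta(s)\le\theta_1$ for $s\le c_1\kappa$. Let $\Gamma$ consist of the two curves $1-se^{\pm2i\theta(s)}$ and the segment $1-se^{2i\theta_1}$, where $0\le s\le c_1\kappa$. Comparison with the segment gives $g_\Gamma\le2$ on the circle $|\lambda-1|=c_1\kappa$.

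The two curves and this circle bound a curvilinear sector containing $0$, whose opening at radius $s$ is $4\theta(s)$. The Ahlfors–Beurling estimate for the harmonic measure of its outer arc [11, Section IV.6] gives

$$g_\Gamma(0)\le2\cdot\frac8\pi\exp\Big(-\pi\int_1^{c_1\kappa}\frac{ds}{4s\,\theta(s)}\Big)\le C\kappa^{-\alpha_r}.$$

Remove the disc $|\lambda-1|<s_0$ from $\Gamma$. The remaining compact set $E$ lies in $\mathcal S_r(\kappa)$. Near the vertex, $\Gamma$ consists of straight segments, so $g_E\le g_\Gamma+C\sqrt{s_0}$. Taking $s_0$ small and applying Theorem 3.2, we complete the proof of (1.3).

**Theorem 4.2.** *Let $2^*<r<\infty$. There are $c,\kappa_0>0$, depending only on $d$ and $r$, such that $\mathcal N_r(\kappa)\ge c\kappa^{\alpha_r}$ for $\kappa\ge\kappa_0$.*

## 5. Highly sensitive coefficients: the lower bound in the maximum norm

### 5.1. Description of the coefficient class

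Let $N$ be large, and let $\Sigma\subset\mathbb R^d$ be the sphere of radius $N$ with its geodesic distance. We use the coordinates $t=\log|x|$ and $y=Nx/|x|\in\Sigma$. For a smooth field $V(t,y)$ tangent to $\Sigma$, with $|V|\le1$, put

$$B=(N\mathbf e+V)\otimes(N\mathbf e+V),\qquad 0\le B\le(N^2+1)I.$$

With $X=\partial_t+V\cdot\nabla_y$, the operator $N^{-2}|x|^2\operatorname{div}((B+\sigma I)\nabla\,\cdot\,)$ equals

$$\mathcal L=X^2+(D+\operatorname{div}_yV)X+\sigma\Delta_y+\sigma N^{-2}(\partial_t^2+D\partial_t). \tag{5.1}$$

In Sections 5.1–5.3, $\sigma\in[1,2]$ is real, and all constants depend only on $d$. We introduce the lengths

$$b=N^{(d-1)/d},\qquad L=Nb.$$

Note that $b\ll\sqrt L\ll N\ll L$.

For a nonempty closed set $\Xi\subset\Sigma$, let $\varrho_\Xi$ be the average of $\operatorname{dist}(\cdot,\Xi)$ against a fixed smooth radial bump, positive exactly on the open unit ball. Then

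$$|\varrho_\Xi-\operatorname{dist}(\cdot,\Xi)|\le1,\qquad|\nabla\varrho_\Xi|+|\nabla^2\varrho_\Xi|\le C.$$

Put $V_\Xi=-\eta\nabla\varrho_\Xi$, where $\eta>0$ is a small constant.

Divide the $t$-axis into *stages* of length $L$, and assign a set $\Xi$ to each stage. On that stage let $V=V_\Xi$, except on its first unit interval, where $V$ passes from the preceding field to $V_\Xi$ by a fixed smooth convex interpolation. Then $\mathcal L$ is uniformly elliptic with bounded coefficients, uniformly in $N$. For small $\eta$ we have $D+\operatorname{div}_yV\ge\frac12$, and hence

$$\mathcal Lt\ge\tfrac12,\qquad \mathcal Le^{-t/4}\le-\tfrac1{16}e^{-t/4}. \tag{5.2}$$

We call the diffusion generated by $\mathcal L$ the *particle*. By (5.2), it reaches every higher level of $t$. The probability that it ever descends by $s$ below its starting level is at most $e^{-s/4}$.

Let $P_{t_0,t_1}(y,\cdot)$ be the law of its position on first reaching the level $t_1>t_0$, starting from $(t_0,y)$. By the strong Markov property, $P_{t_0,t_2}=P_{t_0,t_1}P_{t_1,t_2}$.

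### 5.2. Motion during one stage

**Lemma 5.1.** *Let the stage $[0,L]$ have the set $\Xi$, the preceding stages being arbitrary. Start the particle at $(0,y)$ and stop it at the level $L$. For large $N$, each of the following events has probability at least $1-e^{-cb}$:*

*(i) the final position is within $b$ of $\Xi$;*

*(ii) the distance from $\Xi$ never exceeds $\operatorname{dist}(y,\Xi)+b$.*

*Moreover:*

*(iii) if $\xi\in\Xi$ is at distance at least $20b$ from the rest of $\Xi$, and $\operatorname{dist}(y,\xi)\le2b$, then the law of the final position is within $e^{-cb}$ in total variation of a probability measure $\pi_\xi$ depending only on $\xi$, $\sigma$ and $N$.*

*Proof.* Write $\varrho=\varrho_\Xi$. We first show that there are $c,C>0$ such that

$$\sigma\Delta\varrho-\tfrac\eta2|\nabla\varrho|^2\le-c\quad\text{wherever }\varrho\ge C. \tag{5.3}$$

Otherwise, take a sequence of spheres, sets and points at which $\varrho\to\infty$ and the left side has a nonnegative limit. The distance function is semiconcave, with Hessian at most $1/\operatorname{dist}$. Pass to normal coordinates and subtract constants. A subsequence of the distance functions then converges to a concave function $\varphi$ on $\mathbb R^{d-1}$. The gradients converge almost everywhere, so $|\nabla\varphi|=1$ a.e.

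In the limit both terms in (5.3) are nonpositive, so both vanish. Vanishing of the first makes $\varphi$ harmonic, hence affine, in the unit ball. Then its averaged gradient has length one, a contradiction.

Let $W=e^{\nu\varrho}$, where $\nu\ll\eta$. Everywhere we have $\mathcal LW\le C\nu W$. For $1\le t\le L$, formula (5.1) gives

$$\mathcal L\varrho=\sigma\Delta\varrho-\eta\,(D+O(\eta))|\nabla\varrho|^2 .$$

Together with (5.3), this implies

$$\mathcal LW\le-c\nu W+C\qquad(1\le t\le L).$$

For small $\nu$, (5.2) also gives $\mathcal L(We^{-t/4})\le-\frac1{32}We^{-t/4}$ everywhere. Choose a small $\beta>0$, then large constants $M$ and $M'$. The functions

$$Z_1=W(e^{\beta t}+Me^{-t/4})-M'e^{\beta t},\qquad Z_2=W(1+Me^{-t/4})+M'(L-t)$$

satisfy $\mathcal LZ_i\le0$ for all $t\le L$, and are bounded below there. The term containing $M$ absorbs the contribution of the region $t<1$.

Optional stopping for $Z_1$ gives

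$$P_{t_0,t_1}W\le Ce^{-\beta(t_1-t_0)}W+C,\qquad 0\le t_0<t_1\le L. \tag{5.4}$$

Since $W\le e^{CN}$ and $L\gg N$, we obtain $P_{0,L}W\le C$. This proves (i). Optional stopping for $Z_2\ge W$ shows that (ii) fails with probability at most $CLe^{-\nu b}$.

For (iii), replace $\Xi$ by $\{\xi\}$. This does not change the field within $5b$ of $\xi$, so by (ii) it changes the final law by at most $e^{-cb}$. Divide $[L/2,L]$ into intervals of a large bounded length. By (5.4), each corresponding kernel $P$ satisfies $PW\le\frac12W+C$. Each fixed sublevel set of $W$ lies in a ball of bounded radius about $\xi$. On such a set, Harnack's inequality gives $P(y,\cdot)\ge cP(\xi,\cdot)$.

By Harris' theorem in the form [13], these two conditions make $P$ a strict contraction on probability measures in a total variation norm with weight $1+c'W$. The weight and the contraction factor depend only on the constants in the conditions. Hence all the measures $P_{L/2,L}(y,\cdot)$ are within $e^{-cL}$ of $P_{L/2,L}(\xi,\cdot)$. By (5.2), the latter measure depends on the field below the level $1$ only up to $e^{-cL}$. This proves (iii). $\square$

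We shall repeatedly use the following consequence of (i) and (ii). Suppose that $\Xi$ is the union of two sets at distance at least $20b$. A particle starting within $2b$ of one of them ends within $b$ of the same set, except with probability $2e^{-cb}$.

### 5.3. Amplification of a small change in $\sigma$

Suppose that the sequence of stages is periodic, with total length $\ell$. Denote by $\mathsf r(\sigma)$ the spectral radius of $P_{0,\ell}$ on $C(\Sigma)$ modulo constants.

**Proposition 5.2.** *For large $N$ there are a periodic sequence of stages, a number $\delta\le e^{-cb}$, and points $\frac32\le\sigma_0<\sigma_1\le2$ with $\sigma_1-\sigma_0\le\delta$, such that*

$$\mathsf r(\sigma)\le\tfrac13\quad(1\le\sigma\le\sigma_0),\qquad \mathsf r(\sigma_1)\ge\tfrac23 .$$

*Proof.* Let $n=\lfloor c_2b\rfloor$, where $c_2$ is a small constant. Since $(N/b)^{d-1}=b$, we can place *sites* $z,s_0,s_1,\xi_1,\dots,\xi_n$ in the southern hemisphere, at mutual distances at least $100b$. The north pole $a$ is one more site. We say that the particle is *at* a point if it is within $b$ of it at the end of a stage. The descriptions below ignore the exceptional events of Lemma 5.1, which are counted afterwards.

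*Transfers.* Any two sites $s,s'$ can be joined by a path of length $O(N)$ that stays at distance at least $20b$ from the other sites. This uses $\dim\Sigma\ge2$. Let $\Xi$ consist of the sites other than $s$, together with one point that travels along the path by at most $b$ per stage. We call this sequence of stages $s\to s'$. It brings a particle at $s$ or $s'$ to $s'$, and leaves a particle at any other site in place.

*The coin.* Write $y=(y',y_d)$ and put

$$Q=\{y\in\Sigma:\ y_d>0,\ |y'|\le N/2\},\qquad Q_\pm=Q\cap\{\pm(y_1-\sqrt L)\ge10b\}.$$

Keep all southern sites in $\Xi$. In three successive stages, let the remaining part of $\Xi$ be $\{a\}$, then $Q$, then $Q_+\cup Q_-$. By (i) and (ii), a particle initially at $a$ is now within $b$ of $Q_+$ or of $Q_-$.

These two sets are convex in the coordinate $y'$. Shrink each within itself to a point, by steps of Hausdorff size at most $b$, choosing the two points at distance at least $N/10$. Then transfer these points, one after the other, to $s_1$ and $s_0$ respectively. Call the whole sequence $\Pi_0$.

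A particle starting at $a$ ends at $s_1$ with probability $p(\sigma)+O(e^{-cb})$, where $p(\sigma)$ depends neither on its exact starting point nor on the preceding stages. This follows from (iii), applied to the first stage, and from the bound on descents after (5.2). We claim that, uniformly on $[1,2]$,

$$p(\sigma)\to\mathbb P\big(\sqrt{2\sigma/D}\,\mathcal G>1\big)\qquad(N\to\infty), \tag{5.5}$$

where $\mathcal G$ is a standard normal variable.

Consider the second stage, taken to be $[0,L]$. The particle reaches the level $b$ in expected time $O(b)$. Its expected displacement by then is $O(b)=o(\sqrt L)$. With probability $1-o(1)$ it never returns to the level $1$.

Above that level, $V=0$ inside $Q$ away from $\partial Q$. There $t$ is a Brownian motion with drift $D+o(1)$, and $y$ is an independent Brownian motion with generator $\sigma\Delta_y$. The level $L$ is reached at time $(1+o(1))L/D$, in probability. Since $L\ll N^2$, the curvature of $\Sigma$ and the boundary of $Q$ have no effect in the limit. Thus $y_1/\sqrt L$ converges in law to $\sqrt{2\sigma/D}\,\mathcal G$. The gap between $Q_+$ and $Q_-$ has width $o(\sqrt L)$, so (5.5) follows.

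The limit in (5.5) is strictly increasing in $\sigma$. Hence the nondecreasing function $\bar p(\sigma)=\sup_{[1,\sigma]}p$ increases by at least a fixed constant on $[\frac32,2]$. Put $\delta=1.05^{-n}$. By the pigeonhole principle, there are $\sigma_0,\sigma_1$ as in the statement with

$$p_+:=p(\sigma_1)\ge p_-+c\delta,\qquad p_-:=\bar p(\sigma_0). \tag{5.6}$$

*Amplification.* Apply to both numbers $p_\pm$ the map $p\mapsto p^2$ if their midpoint $m$ is at least $\frac12$, and the map $p\mapsto1-(1-p)^2$ otherwise. Repeat this operation.

The gap $g$ between the two numbers is multiplied by $2\max(m,1-m)\ge1$. As long as $g\le0.7$, two steps multiply it by at least $1.2$. By symmetry it suffices to check this for $m\ge\frac12$. It is clear for $m\ge0.6$. For $\frac12\le m\le0.6$, the factor is $4m(1-m^2-g^2/4)>1.2$.

Since $\sqrt{1.2}>1.05$, (5.6) gives a composition $F$ of at most $n$ such maps with

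$$F(p_-)\le0.3,\qquad F(p_+)\ge0.7. \tag{5.7}$$

If the $i$-th map is $p\mapsto p^2$, define $\Pi_i$ as the sequence

$$\Pi_{i-1},\qquad s_0\to\xi_i,\qquad s_1\to a,\qquad\Pi_{i-1},\qquad\xi_i\to s_0 .$$

The sequence $\Pi_{i-1}$ leaves $\xi_i,\dots,\xi_n,z$ in place. Therefore a particle starting at $a$ ends at $s_1$ exactly when both runs of $\Pi_{i-1}$ send it there. For the other map, interchange $s_0$ and $s_1$.

One period consists of the last $\Pi_i$, the transfers $s_1\to a$ and $s_0\to z$, and two final stages with $\Xi=\{a,z\}$. It has at most $C2^nN$ stages. All exceptional events and all errors in the coin probabilities contribute at most $C2^nNe^{-cb}$. This is $o(1)$ if $c_2$ is small.

*The spectral radius.* Let $\omega(y)$ be the probability that a particle starting from $(0,y)$ is at $a$ just before the last stage. Then $\omega=F(p(\sigma))+o(1)$ within $b$ of $a$, and $\omega=o(1)$ within $b$ of $z$. Apply (i) to the penultimate stage and (iii) to the last one. Uniformly for all $y\in\Sigma$, in total variation,

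$$P_{0,\ell}(y,\cdot)=\omega(y)\pi_a+(1-\omega(y))\pi_z+o(1).$$

Modulo constants, $P_{0,\ell}$ is therefore within $o(1)$ in norm of the rank-one operator $P^0\phi=(\pi_a-\pi_z)(\phi)\,\omega$. This operator has bounded norm and the eigenvalue

$$\mu_0=(\pi_a-\pi_z)(\omega)=F(p(\sigma))+o(1).$$

Its resolvent is $\mu^{-1}+\mu^{-1}(\mu-\mu_0)^{-1}P^0$. It follows that the spectrum of $P_{0,\ell}$ on the quotient lies within $o(1)$ of $\{0,\mu_0\}$. If $|\mu_0|\ge\frac12$, stability of the Riesz projection shows that it contains a point near $\mu_0$. Since $F$ is increasing, (5.7) completes the proof. $\square$

### 5.4. Unbounded solutions for almost real coefficients

Let $B$ be the field given by Proposition 5.2, and now let $\sigma\in\mathbb C\setminus(-\infty,0]$. For $\phi\in H^{1/2}(S^{d-1})$, let $U$ be the $H^1$ solution of $\operatorname{div}((B+\sigma I)\nabla U)=0$ in the unit ball with boundary value $\phi$. Define

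$$\mathcal M(\sigma)\phi=U(e^{-\ell}\,\cdot\,)|_{S^{d-1}}.$$

This is a holomorphic family of compact operators that preserve constants.

For real $\sigma$ and smooth $\phi$, the solution $U$ is bounded, and Itô's formula identifies $\mathcal M(\sigma)\phi$ with $P_{0,\ell}\phi$. Both operators are compact and smoothing, so their nonzero spectra modulo constants coincide. We may therefore extend $\mathsf r(\sigma)$ to complex $\sigma$ as the spectral radius of $\mathcal M(\sigma)$ modulo constants. By Vesentini's theorem [19, Section 6.4], the logarithm of the spectral radius of a holomorphic operator family is subharmonic.

Suppose that $\mathsf r\le1$ on the disc $|\sigma-\sigma_0|\le16\delta$. Slit this disc along $[\sigma_0-16\delta,\sigma_0]$. Seen from $\sigma_1$, the slit has harmonic measure at least

$$1-\tfrac4\pi\arctan\tfrac14>\tfrac12 .$$

Since $\mathsf r\le\frac13$ on the slit, we get $\mathsf r(\sigma_1)\le3^{-1/2}<\frac23$. This contradicts Proposition 5.2.

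Thus, at some point $\sigma_*$ of the disc, $\mathcal M(\sigma_*)$ has an eigenvalue $\mu$ modulo constants with $|\mu|>1$. Since $\mu\ne1$, adding a constant gives a true eigenfunction. By the maximum principle, $\sigma_*$ is not real. After conjugation we may assume that

$$0<\tau:=\operatorname{Im}\sigma_*\le16\delta .$$

By uniqueness for the Dirichlet problem, the corresponding solution satisfies $U(e^{-\ell}x)=\mu U(x)$. It is unbounded at the origin. It extends to a solution in $\mathbb R^d\setminus\{0\}$ with an exponent $\gamma$ such that $e^{-\ell\gamma}=\mu$. Since its energy in the ball is finite,

$$-D/2<\operatorname{Re}\gamma<0. \tag{5.8}$$

Taking $N=\sqrt{\kappa-4}$ and $\widehat A=B+(\operatorname{Re}\sigma_*)I$, we obtain the following result.

**Theorem 5.3.** *For $d\ge3$ and all sufficiently large $\kappa$, there are a real symmetric field $\widehat A$, smooth outside the origin and satisfying $I\le\widehat A\le\kappa I$, and a number*

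$$0<\tau\le\exp\big(-c\kappa^{(d-1)/(2d)}\big),$$

*such that $\operatorname{div}((\widehat A+i\tau I)\nabla U)=0$ has an $H^1$ solution in the unit ball that is unbounded at the origin.*

### 5.5. The lower bound and comments

For each $s\in[1,3]$, the matrix $B+sI$ is a model. With $\lambda=s-\sigma_*$ we have $B+sI-\lambda I=B+\sigma_*I$. By (5.8) and Lemma 3.1, this matrix has the exponent $-D-\gamma$, which satisfies (3.2) for $r=\infty$. Hence $\mathcal S_\infty(\kappa)$ contains the two parallel segments

$$E=\big[-\tfrac13,\tfrac13\big]\pm i\tau .$$

In the rectangle between them, $g_E\le1$ for small $\tau$, and $g_E$ vanishes on the long sides. The maximum principle gives

$$g_E(\lambda)\le2\cos\Big(\frac{\pi\operatorname{Im}\lambda}{3\tau}\Big)\frac{\cosh(\pi\operatorname{Re}\lambda/(3\tau))}{\cosh(\pi/(9\tau))}.$$

In particular, $g_E(0)\le4e^{-\pi/(9\tau)}$. Theorem 3.2 now completes the proof of (1.4).

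**Theorem 5.4.** *Let $d\ge3$. There are $c,\kappa_0>0$, depending only on $d$, with the following property. For each $\kappa\ge\kappa_0$ there are a matrix $A$ satisfying (1.2) and smooth outside finitely many points, a function $f\in C_c^\infty(\Omega)$, and a constant $c_{A,f}>0$, such that*

$$\min_{v\in\mathcal K_k}\|u-v\|_\infty\ge c_{A,f}\exp\Big(-\frac{k}{\exp\exp(c\kappa^{(d-1)/(2d)})}\Big)\qquad\text{for all }k\ge1.$$

The lower bounds concern asymptotic convergence factors, and we have not estimated the prefactor $c_{A,f}$. On a fixed mesh all norms are equivalent, so the energy rate eventually prevails. By (3.6), it cannot prevail uniformly in the mesh size.

Two questions remain open here. Our examples are anisotropic, and we do not claim the lower bounds for scalar coefficients. Also, (1.4) establishes doubly exponential growth but leaves the power of $\kappa$ undetermined between $\frac{d-1}{2d}$ and $\frac12$.
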